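# A GAP IN THE SEMICONCAVITY EXPONENT OF A CONSTRAINED VALUE FUNCTION

Claude

*Autonomous unpublished manuscript*

A discounted control problem with speed at most one is considered in the closure of a bounded convex or $C^1$ domain, with a Lipschitz, linearly semiconcave running cost. We prove that the value function either is semiconcave with a linear modulus or admits no modulus better than $c\sqrt r$, and we decide between the two cases in terms of optimal trajectories. In $C^{1,1}$ domains we also find the limit of the least modulus divided by $\sqrt r$.

## 1. Introduction.

Let $\Omega\subset\mathbb R^n$ be a bounded open set with boundary $\Gamma$. An arc $y:[0,\infty)\to\overline\Omega$ is *admissible* if it is 1-Lipschitz. Given a running cost $L:\overline\Omega\to\mathbb R$ and a discount factor $\lambda>0$, we consider the value function

$$v(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}L(y(t))\,dt:\ y \text{ admissible},\ y(0)=x\Big\}. \tag{1.1}$$

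It solves $\lambda v+|\nabla v|=L$ in the viscosity sense, with state constraint boundary conditions (see [2], [9]).

Cannarsa and Pignotti [7] studied this function in $C^{1,1}$ domains, for a linearly semiconcave cost such that

$$L\ge0\ \text{ in }\overline\Omega,\qquad L=0\ \text{ on }\Gamma. \tag{1.2}$$

In this case (1.1) is an exit time problem. They obtained semiconcavity up to the boundary with modulus $cr^\theta$, where the range of exponents $\theta\in(0,1]$ depends on $\lambda$. This scale of exponents suggests a question: *when (1.2) is dropped, which numbers can be the best semiconcavity exponent of $v$?*

Linear semiconcavity may fail under state constraints [6]. For uniformly convex Lagrangians in $C^2$ domains, Cannarsa, Capuani and Cardaliaguet [4] proved that the exponent $1/2$ is always available; see also [5]. Albano, Basco and Cannarsa [1] showed that $1/2$ is optimal for the distance function around an obstacle. Mitake and Ni [11] obtained the same exponent, and an example attaining it, for Neumann problems. In the other direction, Han [10] gave conditions on the cost, for the Hamiltonians $|p|^q$ with $1<q\le2$, under which minimizers never reach $\Gamma$, and deduced linear semiconcavity. These results leave room for exponents between $1/2$ and $1$. One might expect to find them when optimal trajectories meet $\Gamma$ with contact of high order.

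We show that they do not occur. Let $\Omega$ be convex or of class $C^1$, let $L$ be Lipschitz and linearly semiconcave, and let $\omega_v$ be the least semiconcavity modulus of $v$ in $\overline\Omega$. Following [7], the *critical time* of an optimal trajectory is the first time at which $\lambda v=L$. We say that an optimal trajectory starting in $\Omega$ *lands* if it reaches $\Gamma$ strictly before its critical time. Then, for every $\lambda>0$:

- if no optimal trajectory lands, then $\omega_v(r)\le\kappa r/2$, with $\kappa$ depending only on $L$;
- if one optimal trajectory lands, then $\omega_v(r)\ge c\sqrt r$ for some $c>0$ and all small $r$.

In particular, any exponent larger than $1/2$ improves to $1$. If $\Omega$ is of class $C^{1,1}$, we prove more precisely that

$$\lim_{r\to0}\frac{\omega_v(r)}{\sqrt r}=\frac23\sqrt{2\mu}.$$

The number $\mu$ measures the largest normal acceleration of a landing trajectory. It is given by an explicit formula when $\Omega$ is $C^2$ and $L$ is $C^1$. Examples in the plane show that every exponent in $(0,1/2]$ does occur. We also obtain a converse to [7]: if $L\in C^1$ has positive inner normal derivative and $\lambda$ is large, then $v$ is linearly semiconcave if and only if $L$ is locally constant on $\Gamma$.

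Our starting point is an observation of [10]: second derivatives of the value function are bounded above in terms of the inverse of the time needed to reach $\Gamma$. We prove such a bound with leading constant $1$ and close it into a loop. Second derivatives control the speed at which $\Gamma$ is approached, and this speed controls the time. A speed $r^\theta$ at distance $r$ returns from the loop multiplied by $(1-\theta)/\theta$, which is less than $1$ exactly when $\theta>1/2$. Lemma 3.5 turns this computation into a monotonicity formula, in the manner of Riccati comparison in Riemannian geometry.

The dichotomy and the limit formula also hold for the Hamiltonian $\frac12|p|^2$. We do not treat general convex Hamiltonians or domains with reentrant corners.

Section 2 contains the notation and the basic properties of $v$. The dichotomy is proved in Section 3, and the sharp upper bounds in Section 4. Section 5 is devoted to applications and examples.

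## 2. Preliminaries.

We write $\Delta_hu(x)=u(x+h)+u(x-h)-2u(x)$ and $a_\pm=\max\{\pm a,0\}$. The signed distance from $\Gamma$, *positive in $\Omega$*, is denoted by $\delta$. For an arc $z$, we let $\tau(z)\in[0,\infty]$ be the first time at which $z$ meets $\Gamma$. Our standing assumptions are the following.

**(H1)** $\Omega$ is a bounded open set, either convex or of class $C^1$.

**(H2)** $L$ is Lipschitz with constant $C_L$, and $\Delta_hL(x)\le C_S|h|^2$ whenever $[x-h,x+h]\subset\overline\Omega$, where $C_S\ge0$.

We fix any $\kappa>0$ such that $\kappa^2\ge 4C_L^2+C_S\operatorname{osc}L$.

A *normal of length $r>0$* is a pair $(x_0,\nu)$ with $x_0\in\Gamma$, $|\nu|=1$ and $\delta(x_0+r\nu)=r$. In this case $\delta(x_0+s\nu)=s$ for $0\le s\le r$. By (H1), $\Omega$ is a Lipschitz domain and every normal satisfies

$$\liminf_{\overline\Omega\ni x\to x_0}\frac{\langle x-x_0,\nu\rangle}{|x-x_0|}\ge0. \tag{2.1}$$

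The *least modulus* $\omega_u(r)$ of a Lipschitz function $u$ on $\overline\Omega$ is the least $\omega\ge0$ such that

$$su(x)+(1-s)u(y)-u(sx+(1-s)y)\le s(1-s)|x-y|\,\omega \tag{2.2}$$

for all $s\in[0,1]$ and all segments $[x,y]\subset\overline\Omega$ of length at most $r$.

We use three standard facts.

**(S1)** If $\Delta_hu(x)\le|h|\tilde\omega(2|h|)$ whenever $[x-h,x+h]\subset\overline\Omega$, with $\tilde\omega$ nondecreasing, then $\omega_u(r)\le\sum_{i\ge0}\tilde\omega(2^{-i}r)$; see [8, Theorem 2.1.10].

**(S2)** A locally semiconcave function on an open set has a nonempty superdifferential at each point, and is differentiable where this set is a singleton; see [8, Section 3.3].

**(S3)** If $\varphi$ is continuous on an open interval, $K$ is of class $C^2$, and $\limsup_{h\to0}\Delta_h\varphi(s)/h^2\le K''(s)$ for every $s$, then $\varphi-K$ is concave (Schwarz's theorem).

Let us set

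$$m=L-\lambda v,\qquad W=\tfrac12m^2 .$$

A *characteristic* is a Lipschitz arc $\gamma:[0,\infty)\to\overline\Omega$ such that

$$|\dot\gamma|=m(\gamma),\qquad (v\circ\gamma)'=-m(\gamma)^2\qquad\text{a.e.}$$

**Lemma 2.1.** *The functions $v$, $m$ and $W$ are Lipschitz on $\overline\Omega$, and $m\ge0$. Moreover:*

*(i) every Lipschitz arc $z$ in $\overline\Omega$ satisfies $|(v\circ z)'|\le m(z)|\dot z|$ a.e.;*

*(ii) a characteristic starts from every point of $\overline\Omega$;*

*(iii) some optimal trajectory lands if and only if some characteristic $\gamma$ starting in $\Omega$ has $\tau(\gamma)<\infty$;*

*(iv) if $[x-h,x+h]\subset\Omega$, then $\Delta_hW(x)\le\kappa^2|h|^2+C_L(\Delta_hv(x))_-$.*

*Proof.* Staying at rest gives $m\ge0$. Along an admissible arc from $x$ we have $L(y(t))\ge\max\{\min L,\ L(x)-C_Lt\}$. Therefore

$$m\le\min\{\operatorname{osc}L,\ C_L/\lambda\}. \tag{2.3}$$

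Apply the dynamic programming principle to an admissible arc $y$ and to its time reversal. It shows that $v\circ y$ is Lipschitz, that $|(v\circ y)'|\le m(y)$ a.e., and that $y$ is optimal if and only if $(v\circ y)'=-m(y)$ a.e. Parametrization by arc length gives (i). Nearby points of $\overline\Omega$ are joined by arcs of length comparable to their distance, so $v$ is Lipschitz. Hence so are $m$ and $W$.

An optimal trajectory $y$ exists at every point, by Ascoli's theorem. Solve $\dot\sigma=m(y(\sigma))$, $\sigma(0)=0$, and put $\gamma=y\circ\sigma$. Then $|\dot\gamma|\le m(\gamma)$ and $(v\circ\gamma)'=-m(\gamma)^2$. By (i), $\gamma$ is a characteristic, which proves (ii).

If $m(y(0))>0$, then $\sigma$ maps $[0,\infty)$ onto $[0,\bar t)$, where $\bar t$ is the critical time of $y$. Thus $\tau(\gamma)<\infty$ if $y$ lands. Conversely, let $\gamma$ be a characteristic from $\Omega$ with $\tau(\gamma)<\infty$. Since $|(m\circ\gamma)'|\le Cm(\gamma)$ and $\gamma$ is not constant, $m\circ\gamma$ never vanishes. Run through $\gamma([0,\tau(\gamma)])$ with unit speed and continue optimally. The result is an optimal trajectory that lands. This proves (iii).

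Finally, (i) and (2.3) give $|m(x\pm h)-m(x)|\le2C_L|h|$. Hence

$$\Delta_hW(x)=m(x)\Delta_hm(x)+\tfrac12\sum_\pm\big(m(x\pm h)-m(x)\big)^2\le m(x)\big(C_S|h|^2-\lambda\Delta_hv(x)\big)+4C_L^2|h|^2,$$

and (iv) follows from (2.3). $\square$

We fix $M>0$ with $m\le M$. By (i), every Lipschitz arc $z$ in $\overline\Omega$ satisfies

$$-(v\circ z)'\le\tfrac12|\dot z|^2+W(z)\quad\text{a.e.}, \tag{2.4}$$

and equality holds for characteristics. Let $E(t)=(\cosh\kappa t-1)/\kappa^2$, and define

$$\mu=\sup\Big\{\frac{\delta(\gamma(0))}{E(\tau(\gamma))}:\ \gamma\text{ a characteristic},\ \gamma(0)\in\Omega\Big\}\in[0,\infty], \tag{2.5}$$

where the quotient is $0$ if $\tau(\gamma)=\infty$. By (iii), $\mu>0$ if and only if some optimal trajectory lands.

## 3. A dichotomy for the value function.

**Theorem 3.1.** *Assume (H1) and (H2), and let $\lambda>0$.*

*(i) If no optimal trajectory lands, then $\omega_v(r)\le\kappa r/2$ for all $r>0$.*

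*(ii) If some optimal trajectory lands, then*

$$\liminf_{r\to0}\frac{\omega_v(r)}{\sqrt r}\ge\frac23\sqrt{2\mu}>0 .$$

We need four lemmas. The first is a version of [10, Proposition 1.1] with an explicit constant.

**Lemma 3.2.** *Let $\gamma$ be a characteristic from $x\in\Omega$. Let $\xi:[0,S]\to\mathbb R^n$ be Lipschitz, with $[\gamma(t)-\xi(t),\gamma(t)+\xi(t)]\subset\Omega$ for all $t\in[0,S]$. Then*

$$\Delta_{\xi(0)}v(x)\le\big(\Delta_{\xi(S)}v(\gamma(S))\big)_++\int_0^S\big(|\dot\xi|^2+\kappa^2|\xi|^2\big)\,dt. \tag{3.1}$$

*Consequently, with $\coth\infty=1$,*

$$\limsup_{h\to0}\frac{\Delta_hv(x)}{|h|^2}\le\kappa\coth(\kappa\tau(\gamma)). \tag{3.2}$$

*Proof.* Let $g(t)=\Delta_{\xi(t)}v(\gamma(t))$. Use (2.4) for $\gamma\pm\xi$ and the corresponding equality for $\gamma$. This gives $-\dot g\le|\dot\xi|^2+\Delta_\xi W(\gamma)$. By Lemma 2.1(iv), $-(g_+)'\le|\dot\xi|^2+\kappa^2|\xi|^2$ a.e., and (3.1) follows.

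If $S<\tau(\gamma)$ and $h$ is small, we may take $\xi(t)=h\sinh(\kappa(S-t))/\sinh(\kappa S)$. The right-hand side of (3.1) is then $\kappa\coth(\kappa S)|h|^2$. Let $S\uparrow\tau(\gamma)$. $\square$

Since $\tau(\gamma)\ge\delta(\gamma(0))/M$, (3.2) and (S3) show that $v$ is locally semiconcave in $\Omega$, with a linear modulus.

To a normal $(x_0,\nu)$ we associate its *profile* $\varphi(s)=v(x_0+s\nu)$, whose left derivative is denoted by $\varphi'_-$. For $0<r\le\max\delta$ we define the *approach speed*

$$\Theta(r)=\sup\{\varphi'_-(r):\ \varphi\text{ is the profile of a normal of length }r\}.$$

By Lemma 2.1(i), $|\Theta|\le M$.

**Lemma 3.3.** *(i) Let $\gamma$ be a characteristic from $\Omega$. For a.e. $t\in(0,\tau(\gamma))$, $v$ is differentiable at $\gamma(t)$, $\nabla v(\gamma(t))=-\dot\gamma(t)$, and*

$$-(\delta\circ\gamma)'(t)\le\Theta(\delta(\gamma(t))). \tag{3.3}$$

*(ii) Let $T:(0,R]\to(0,\infty)$ be continuous. Suppose that $\tau(\gamma)\ge T(\delta(\gamma(0)))$ for every characteristic with $0<\delta(\gamma(0))\le R$. Then, for $0<s<r\le R$ and every normal of length $r$,*

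$$\varphi'_-(r)-\varphi'_-(s)\le\int_s^r\kappa\coth(\kappa T(\rho))\,d\rho. \tag{3.4}$$

*The same inequality holds with $\Theta$ in place of $\varphi'_-$.*

*Proof.* Choose $t$ at which $\gamma$, $v\circ\gamma$ and $\delta\circ\gamma$ are differentiable and the defining equalities of a characteristic hold. Put $x=\gamma(t)$, and let $p$ belong to the superdifferential of $v$ at $x$. Then $|p|\le m(x)$ by Lemma 2.1(i), and $\langle p,\dot\gamma(t)\rangle=(v\circ\gamma)'(t)=-m(x)^2$. Hence $|p+\dot\gamma(t)|^2\le0$. By (S2), $\nabla v(x)$ exists and equals $-\dot\gamma(t)$.

Write $x=x_0+r\nu$, where $r=\delta(x)$ and $(x_0,\nu)$ is a normal. The inequality $\delta(\gamma(s))\le|\gamma(s)-x_0|$ is an equality at $s=t$. Therefore

$$-(\delta\circ\gamma)'(t)=-\langle\dot\gamma(t),\nu\rangle=\langle\nabla v(x),\nu\rangle\le\Theta(r).$$

Inequality (3.4) follows from (3.2) and (S3). A normal of length $r$ is also a normal of length $s$, so we may take suprema. $\square$

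With $T(r)=r/M$, part (ii) shows that $\Theta$ is the sum of a nonincreasing function and a smooth one. In particular, it is a Borel function.

The state constraint enters through the next lemma. It is a form of the known relation between state constraints and Neumann conditions (cf. [9]).

**Lemma 3.4.** *The profile of a normal of length $r$ satisfies*

$$\liminf_{s\to0}\frac{\varphi(s)-\varphi(0)}s\le0,\qquad\text{and hence}\qquad\liminf_{s\to0}\varphi'_-(s)\le0. \tag{3.5}$$

*Moreover,*

$$\varphi(r)-\varphi(0)\le r\,\omega_v(r),\qquad\Theta(r)\le2\omega_v(r). \tag{3.6}$$

*Proof.* Let $\gamma$ be a characteristic from $x_0$ and put $m_0=m(x_0)$. Choose $t_k\downarrow0$ such that $(\gamma(t_k)-x_0)/t_k$ converges to a vector $w$. Then $|w|\le m_0$, and $\langle w,\nu\rangle\ge0$ by (2.1). Also,

$$v(\gamma(t_k))-v(x_0)=-m_0^2t_k+o(t_k).$$

Fix $\varepsilon,\eta>0$. For large $k$, the points $a_k=x_0+\varepsilon t_k\nu$ and $b_k=x_0+t_k(w+\eta\nu)$ lie in the open ball of center $x_0+r\nu$ and radius $r$, which is contained in $\Omega$. Lemma 2.1(i) and the Lipschitz continuity of $v$ give

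$$v(a_k)-v(b_k)\le t_k\big(m_0|w+(\eta-\varepsilon)\nu|+o(1)\big),\qquad v(b_k)-v(\gamma(t_k))\le t_k\big(C\eta+o(1)\big).$$

Adding the three relations, and letting $k\to\infty$ and then $\eta\to0$, we obtain

$$\limsup_{k\to\infty}\frac{\varphi(\varepsilon t_k)-\varphi(0)}{\varepsilon t_k}\le\frac{m_0\sqrt{m_0^2+\varepsilon^2}-m_0^2}{\varepsilon}\le\frac\varepsilon2 .$$

This proves (3.5). Next, (2.2) yields

$$s\varphi(r)+(1-s)\varphi(0)-\varphi(sr)\le s(1-s)\,r\,\omega_v(r).$$

Dividing by $s$ and using (3.5) gives the first part of (3.6). Dividing by $(1-s)r$ and letting $s\uparrow1$ gives $\varphi'_-(r)\le(\varphi(r)-\varphi(0))/r+\omega_v(r)$, and the second part follows. $\square$

From now on we set

$$T(r)=\int_0^r\frac{ds}{\Theta(s)_+}\in(0,\infty].$$

**Lemma 3.5.** *Let $\gamma$ be a characteristic with $R=\delta(\gamma(0))>0$ and $\tau(\gamma)<\infty$. Then*

$$\frac{R}{2\omega_v(R)}\le T(R)\le\tau(\gamma). \tag{3.7}$$

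*The function $q(r)=\kappa\Theta(r)/\sinh(\kappa T(r))$ is positive and nonincreasing on $(0,R)$, and*

$$E(T(r))=\int_0^r\frac{ds}{q(s)}\qquad(0<r\le R). \tag{3.8}$$

*Finally, $q_0:=\lim_{r\to0}q(r)\ge\mu$.*

*Proof.* Let $\rho=\delta\circ\gamma$ and $\varepsilon>0$. By the change of variables formula and (3.3),

$$\int_0^R\frac{ds}{\Theta(s)_++\varepsilon}=\int_0^{\tau(\gamma)}\frac{-\dot\rho(t)}{\Theta(\rho(t))_++\varepsilon}\,dt\le\tau(\gamma).$$

Letting $\varepsilon\to0$ gives the second inequality in (3.7). The first follows from (3.6), since $\omega_v$ is nondecreasing.

Thus $\Theta>0$ a.e. in $(0,R)$, and $T$ is absolutely continuous on $[0,R]$ with $T'=1/\Theta$. The inequality $T(\delta(\tilde\gamma(0)))\le\tau(\tilde\gamma)$ holds for every characteristic $\tilde\gamma$ from $\Omega$, so Lemma 3.3(ii) applies to $T$. It can be written as

$$\Theta(r)\le\Theta(s)+\int_s^r\big(\log\sinh\kappa T\big)'(\rho)\,\Theta(\rho)\,d\rho\qquad(0<s<r\le R).$$

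The kernel is nonnegative and integrable on $[s,R]$. Gronwall's lemma gives

$$\Theta(r)\le\Theta(s)\,\frac{\sinh\kappa T(r)}{\sinh\kappa T(s)} .$$

Hence $q$ is nonincreasing. Being positive a.e., it is positive on $(0,R)$. Since $(E\circ T)'=1/q$ a.e., we obtain (3.8).

By (3.7) and (3.8), $E(\tau(\gamma))\ge E(T(R))\ge R/q_0$. The number $q_0$ does not depend on $\gamma$, so $\mu\le q_0$. $\square$

*Proof of Theorem 3.1.* Suppose that no optimal trajectory lands. Then every characteristic from $\Omega$ has $\tau=\infty$. By (3.2) and (S3), $v-\frac\kappa2|x|^2$ is concave on every segment contained in $\Omega$. Concavity is a local property. Since $\Omega$ is a Lipschitz domain, every short segment in $\overline\Omega$ can be moved into $\Omega$ by arbitrarily small translations. This proves (i).

Suppose now that some optimal trajectory lands, so that Lemma 3.5 applies. If $q_0=\infty$, then (3.8) gives $T(r)=o(\sqrt r)$. By (3.6), $\omega_v(r)\ge r/(2T(r))$, and therefore $\omega_v(r)/\sqrt r\to\infty$.

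If $q_0<\infty$, then (3.8) and the definition of $q$ give, as $r\to0$,

$$T(r)\sim\sqrt{2r/q_0},\qquad\Theta(r)\sim\sqrt{2q_0r},\qquad\kappa\coth(\kappa T(r))\sim\sqrt{q_0/(2r)} .$$

Choose a normal of length $r$ with $\varphi'_-(r)\ge\Theta(r)-r$. By (3.4),

$$\varphi'_-(s)\ge\sqrt{2q_0s}-o(\sqrt r)\qquad\text{uniformly for }0<s<r.$$

Integrating and using (3.6), we find $\omega_v(r)\ge\big(\tfrac23\sqrt{2q_0}-o(1)\big)\sqrt r$. Since $q_0\ge\mu$, (ii) follows. $\square$

**Remark 3.6.** Under (1.2) we have $m=0$ on $\Gamma$, so no trajectory lands. The problem of [7] therefore falls under case (i) for every $\lambda>0$.

## 4. The sharp modulus of the value function.

In this section we show that the lower bound of Theorem 3.1 is attained.

**Theorem 4.1.** *Assume (H1) and (H2), and let $\lambda>0$.*

*(i) If $\Omega$ is convex, then $\omega_v(r)\le C\sqrt r$. If $\Omega$ is of class $C^{1,\alpha}$, $0<\alpha\le1$, then $\omega_v(r)\le Cr^{\alpha/(1+\alpha)}$.*

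*(ii) If $\Omega$ is of class $C^{1,1}$, then $\mu<\infty$ and*

$$\lim_{r\to0}\frac{\omega_v(r)}{\sqrt r}=\frac23\sqrt{2\mu}.$$

As in [4] and [5], we perturb a minimizer linearly and project it back onto $\overline\Omega$. Let $[x-h,x+h]\subset\overline\Omega$, let $\gamma$ be a characteristic from $x$, and let $0<|h|\le S\le S_0$, where $S_0$ is small and depends only on the data. The arcs

$$z_\pm(t)=\gamma(t)\pm(1-t/S)h,\qquad0\le t\le S,$$

stay in the closed ball $B$ of center $x$ and radius $(M+1)S$.

Let $P:B\to\overline\Omega$ be a Lipschitz map that fixes $B\cap\overline\Omega$. Suppose that $|(Pz_\pm)'|^2\le(1+\eta)|\dot z_\pm|^2$ a.e., for some $\eta\ge0$. The function

$$g=v(Pz_+)+v(Pz_-)-2v(\gamma)$$

satisfies $g(0)=\Delta_hv(x)$ and $g(S)=0$. Since $\frac12(|\dot z_+|^2+|\dot z_-|^2)=|\dot\gamma|^2+|h|^2/S^2\le M^2+1$, (2.4) gives

$$-\dot g\le\frac{|h|^2}{S^2}+C\eta+W(Pz_+)+W(Pz_-)-2W(\gamma). \tag{4.1}$$

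*Proof of Theorem 4.1(i).* Suppose that $P$ has Lipschitz constant at most $\sqrt{1+\eta}\le2$. Integrating (4.1), we get

$$\Delta_hv(x)\le|h|^2/S+CS(\eta+|h|). \tag{4.2}$$

If $\Omega$ is convex, take the nearest point projection, $\eta=0$ and $S=|h|^{1/2}$. Then $\Delta_hv(x)\le C|h|^{3/2}$.

Let $\Omega$ be of class $C^{1,\alpha}$. If $B\subset\Omega$, take the identity. Otherwise choose coordinates centered at a point of $B\cap\Gamma$, in which $\overline\Omega$ is locally $\{z_n\ge f(z')\}$ with $|\nabla f(z')|\le C|z'|^\alpha$. The map $P(z)=(z',\max\{z_n,f(z')\})$ allows $\eta=CS^{2\alpha}$. With $S=|h|^{1/(1+\alpha)}$, (4.2) gives $\Delta_hv(x)\le C|h|^{1+\alpha/(1+\alpha)}$.

These bounds are proved for small $h$, and they extend to all $h$ because $v$ is bounded. We conclude by (S1). $\square$

For the rest of the section $\Omega$ is of class $C^{1,1}$. Then $\nabla\delta$ is Lipschitz on $\{|\delta|\le\rho_0\}$ for some $\rho_0>0$. For $x$ in this set we write $h_\nu=\langle h,\nabla\delta(x)\rangle$.

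**Lemma 4.2.** *If $[x-h,x+h]\subset\overline\Omega$, $\delta(x)\le\rho_0/2$ and $h$ is small, then*

$$\Delta_hv(x)\le C|h|\,|h_\nu|^{1/2}+C|h|^{5/3}.$$

*Proof.* Put $\varepsilon=|h_\nu|+C_2S|h|$, where $C_2\ge1$ is so large that $|\langle h,\nabla\delta\rangle|\le\varepsilon$ on $B$. Then $\delta\ge-\varepsilon$ on each segment $[z_-(t),z_+(t)]$. Moreover, $|h|^2\le\varepsilon\le2|h|$ if $S_0$ is small.

Take $P(z)=z+\delta(z)_-\nabla\delta(z)$. On the set where $\delta(z_\pm)<0$ we have, a.e.,

$$(Pz_\pm)'=\dot z_\pm-\langle\dot z_\pm,\nabla\delta(z_\pm)\rangle\nabla\delta(z_\pm)-\delta(z_\pm)\big(\nabla\delta(z_\pm)\big)' .$$

Elsewhere $(Pz_\pm)'=\dot z_\pm$ a.e. Hence (4.1) holds with $\eta=C\varepsilon$.

Translate the segment $[z_-(t),z_+(t)]$ by $2\varepsilon\nabla\delta(x)$. For small $S_0$ the new segment lies in $\Omega$. Its endpoints and midpoint are within $3\varepsilon$ of $Pz_\pm(t)$ and $\gamma(t)$. Apply Lemma 2.1(iv) to it and use the Lipschitz continuity of $v$ and $W$. This gives

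$$W(Pz_+)+W(Pz_-)-2W(\gamma)\le C\varepsilon\qquad\text{whenever }g\ge0 .$$

Thus $-(g_+)'\le|h|^2/S^2+C\varepsilon$, and

$$\Delta_hv(x)\le|h|^2/S+CS|h_\nu|+CS^2|h| .$$

Now choose $S=\min\{|h|^{1/3},\ |h|\,|h_\nu|^{-1/2}\}$. $\square$

*Proof of Theorem 4.1(ii).* Part (i) and Theorem 3.1 show that $\mu<\infty$. By Theorem 3.1, it remains to prove the upper bound when $\mu>0$.

*Step 1: the approach speed.* By (2.5), Lemma 3.3(ii) applies to the function $r\mapsto E^{-1}(r/\mu)$. A direct computation gives

$$\kappa\coth\big(\kappa E^{-1}(r/\mu)\big)=\frac{d}{dr}\sqrt{2\mu r+\kappa^2r^2}.$$

Hence (3.4) and (3.5) imply $\Theta(r)\le\sqrt{2\mu r+\kappa^2r^2}$.

Fix $\mu<\mu_1<\mu_2$. Choose $\rho_1>0$ small, so that in particular $\Theta(r)\le\sqrt{2\mu_1r}$ for $r\le\rho_1$. Put $\beta_0=\frac12\big(1-\sqrt{\mu_1/\mu_2}\big)^2$. In the rest of the proof, constants may depend on $\mu_1$ and $\mu_2$.

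*Step 2: an estimate for $|h|\le\beta_0\delta(x)$.* Let $0<\delta(x)\le\rho_1$, let $\gamma$ be a characteristic from $x$, and put $S=\sqrt{2\delta(x)/\mu_2}$. By (3.3), for $0\le t\le S$,

$$\sqrt{\delta(\gamma(t))}\ge\sqrt{\delta(x)}-t\sqrt{\mu_1/2}\ge\sqrt{2\beta_0\delta(x)} .$$

If $|h|\le\beta_0\delta(x)$, we may therefore use (3.1) with $\xi(t)=h-(t/S)h_\nu\nabla\delta(x)$.

The vector $\xi(S)$ is orthogonal to $\nabla\delta(x)$, so $|\langle\xi(S),\nabla\delta(\gamma(S))\rangle|\le CS|h|$. Applying Lemma 4.2 at $\gamma(S)$, we obtain

$$\Delta_hv(x)\le\sqrt{\frac{\mu_2}{2\delta(x)}}\;h_\nu^2+C\delta(x)^{1/4}|h|^{3/2}+C|h|^{5/3}. \tag{4.3}$$

*Step 3: removal of the leading term.* Let $F(s)=(s_+)^{3/2}$. Choose $\psi\in C^{1,1}_{\rm loc}(\Omega)\cap C(\overline\Omega)$ equal to $F\circ\delta$ on $\{0\le\delta\le\rho_0/2\}$, and set

$$w=v-\tfrac23\sqrt{2\mu_2}\,\psi .$$

Near $\Gamma$ we have $\delta(x\pm h)=\delta(x)\pm h_\nu+O(|h|^2)$. Therefore

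$$\Delta_h\psi(x)\ge\Delta_{h_\nu}F(\delta(x))-C|h|^2 .$$

The first term on the right is nonnegative. If $|h_\nu|<\delta(x)$, it is at least $\frac34h_\nu^2/\sqrt{\delta(x)}$, because $F''$ is convex on $(0,\infty)$. Thus, for $\delta(x)\le\rho_1$ and small $h$, Lemma 4.2 and (4.3) give

$$\Delta_hw(x)\le C|h|\,|h_\nu|^{1/2}+C|h|^{5/3}, \tag{4.4}$$

$$\Delta_hw(x)\le C\delta(x)^{1/4}|h|^{3/2}+C|h|^{5/3}\qquad\text{if }|h|\le\beta_0\delta(x). \tag{4.5}$$

We claim that $\Delta_hw(x)\le o(|h|^{3/2})$ uniformly in $x$. Otherwise there are $a>0$ and a sequence of segments $[x-h,x+h]\subset\overline\Omega$, with $h\to0$, such that $\Delta_hw(x)\ge a|h|^{3/2}$.

Since $w$ is locally linearly semiconcave in $\Omega$, we have $\delta(x)\to0$ along this sequence. By (4.4), after changing the sign of $h$ if necessary, eventually $h_\nu\ge\beta|h|$ for some $\beta>0$. For any fixed integer $N\ge1$,

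$$\Delta_hw(x)=\sum_{|j|<N}(N-|j|)\,\Delta_{h/N}w(x+jh/N).$$

Far along the sequence, $\delta(x+jh/N)\ge\frac\beta2(N+j)|h|/N$. So (4.5) applies to the terms with $N+j\ge J:=2/(\beta\beta_0)$, and these contribute at most $o(|h|^{3/2})$.

There are fewer than $J$ other terms, each with weight less than $J$. By (4.4) they contribute at most $CJ^2N^{-3/2}|h|^{3/2}$. Hence $a\le CJ^2N^{-3/2}$ for every $N$, which is impossible.

*Step 4: conclusion.* By the claim and (S1), $\omega_w(r)=o(\sqrt r)$. For $b_1>b_2\ge0$ and $s\in[0,1]$, the fact that $F''$ is decreasing gives

$$sF(b_1)+(1-s)F(b_2)-F\big(sb_1+(1-s)b_2\big)\le(s-s^{3/2})(b_1-b_2)^{3/2}\le s(1-s)(b_1-b_2)^{3/2}.$$

Since $\delta$ is 1-Lipschitz and of class $C^{1,1}$ near $\Gamma$, it follows that $\omega_\psi(r)\le\sqrt r+Cr$ for small $r$. Therefore

$$\omega_v(r)\le\omega_w(r)+\tfrac23\sqrt{2\mu_2}\,\omega_\psi(r)\le\big(\tfrac23\sqrt{2\mu_2}+o(1)\big)\sqrt r .$$

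Let $\mu_2\downarrow\mu$. $\square$

**Remark 4.3.** Theorem 4.1(ii) shows that, in a $C^{1,1}$ domain, $\mu$ is the same for all admissible choices of $\kappa$.

## 5. Some applications.

Assumptions (H1) and (H2) remain in force, except in Example 5.6. We first identify $\mu$.

**Theorem 5.1.** *Let $\Omega$ be of class $C^2$ and $L\in C^1(\overline\Omega)$, and suppose that some optimal trajectory lands. Then every landing trajectory reaches $\Gamma$ at a point $x$ with a unit tangent velocity $e$. Taking the supremum over all such pairs,*

$$\mu=\sup_{(x,e)}\Big\{m(x)\langle\nabla L(x),\nabla\delta(x)\rangle+m(x)^2\langle\nabla^2\delta(x)e,e\rangle\Big\}. \tag{5.1}$$

*In particular, some landing trajectory has nonzero normal acceleration on arrival.*

*Proof.* Let $y$ land, and let $\gamma$ be the associated characteristic. By Lemma 3.3, $v$ is differentiable at $y(t)$ for a.e. $t<\tau(y)$. For two such times $t_1<t_2$ and small $h$,

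$$e^{-\lambda t_1}v(y(t_1)+h)\le\int_{t_1}^{t_2}e^{-\lambda t}L(y(t)+h)\,dt+e^{-\lambda t_2}v(y(t_2)+h),$$

with equality at $h=0$. Differentiating in $h$, we see that $\nabla v(y)$ agrees a.e. with a solution of $\dot p=\lambda p-\nabla L(y)$. Since $\dot\gamma=-\nabla v(\gamma)$, the arc $\gamma$ is of class $C^2$ on $[0,\tau]$, where $\tau=\tau(\gamma)$, and

$$\ddot\gamma=m(\gamma)\big(\nabla L(\gamma)+\lambda\dot\gamma\big).$$

Put $\rho=\delta\circ\gamma$. By (3.3), (3.6) and Theorem 4.1(i), $\dot\rho(\tau)=0$, so the arrival is tangential. Near $\tau$,

$$\ddot\rho=\langle\nabla^2\delta(\gamma)\dot\gamma,\dot\gamma\rangle+m(\gamma)\big(\langle\nabla L(\gamma),\nabla\delta(\gamma)\rangle+\lambda\dot\rho\big).$$

Thus the expression in braces in (5.1) is $\ddot\rho(\tau)$, which is nonnegative. Let $A$ be its supremum. Applying (2.5) to the characteristics $\gamma(t+\cdot)$, with $t\uparrow\tau$, gives $\mu\ge A$.

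The functions $\ddot\rho$ are equicontinuous near the arrival time. Hence, given $\varepsilon>0$, there is $t_0>0$, independent of $\kappa$, such that

$$\rho(0)/E(\tau)\le2\rho(0)/\tau^2\le A+\varepsilon\qquad\text{whenever }\tau\le t_0 .$$

For $\tau>t_0$, the quotient $\rho(0)/E(\tau)$ is at most $\varepsilon$ if $\kappa$ is large. By Remark 4.3, $\mu\le A+\varepsilon$. The last assertion holds because $\mu>0$. $\square$

**Corollary 5.2.** *Let $\Omega$ be convex and of class $C^2$. Let $L\in C^1(\overline\Omega)$ satisfy $\langle\nabla L,\nabla\delta\rangle\le0$ on $\Gamma$. Then $\omega_v(r)\le\kappa r/2$ for every $\lambda>0$.*

*Proof.* Since $\nabla^2\delta\le0$ on $\Gamma$, a landing trajectory would give both $\mu>0$ and, by (5.1), $\mu\le0$. $\square$

These two statements are close in spirit to Bishop's theorem [3] that infinitesimal convexity of a hypersurface implies local convexity. For the opposite sign of the normal derivative, we obtain a converse to [7].

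**Theorem 5.3.** *Let $\Omega$ be of class $C^1$, and let $L\in C^1(\overline\Omega)$ have positive inner normal derivative on $\Gamma$. There is $\lambda_0$ such that, for every $\lambda\ge\lambda_0$, the value function $v$ is linearly semiconcave if and only if $L$ is locally constant on $\Gamma$. If $L$ is not locally constant on $\Gamma$, then $\liminf_{r\to0}\omega_v(r)/\sqrt r>0$ for these $\lambda$.*

*Proof.* Suppose that $L$ equals a constant $c_i$ on each component $\Gamma_i$ of $\Gamma$. There are $a,\rho>0$ such that $\{0\le\delta\le\rho\}$ splits into disjoint closed neighborhoods of the $\Gamma_i$, on which $L\ge c_i+a\delta$.

Let $y$ be admissible with $y(0)\in\Gamma_i$. If $\delta(y)$ never reaches $\rho$, the cost of $y$ is at least $c_i/\lambda$. Otherwise let $t_1\ge\rho$ be the first time at which it does. Then $\delta(y)\ge\rho/2$ on $[t_1-\rho/2,t_1]$, and so

$$\int_0^\infty e^{-\lambda t}(L(y)-c_i)\,dt\ge\frac{e^{-\lambda t_1}}\lambda\Big(\frac{a\rho}2\big(e^{\lambda\rho/2}-1\big)-\operatorname{osc}L\Big).$$

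This is nonnegative for large $\lambda$. Hence $m=0$ on $\Gamma$, and Theorem 3.1(i) applies.

Now suppose that $L$ is not locally constant on $\Gamma$. Base points of normals are dense in $\Gamma$, so there is a normal $(x_0,\nu)$ at which the tangential gradient of $L$ is nonzero. Choose a unit vector $e$ with $\langle e,\nu\rangle>0$ and $\langle\nabla L(x_0),e\rangle<0$.

There are $a,\rho>0$, independent of $\lambda$, with the following properties at every point of $U=\{x\in\overline\Omega:|x-x_0|<2\rho\}$. First, $\langle\nabla L,\nu\rangle\ge a$. Second, a short motion in the direction $e$ is admissible and strictly decreases $L$. Making this motion and then stopping shows that $m>0$ on $U$.

Assume that no trajectory lands. For small $s>0$, an optimal trajectory from $x_0+s\nu$ stays in $U$ during $[0,\rho]$, and hence it stays in $\Omega$ during that time. Translate this part of it by $-\varepsilon\nu$ and let $\varepsilon\to0$. The dynamic programming principle, Lemma 2.1(i) and (2.3) give

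$$\varphi'_-(s)\ge\lambda^{-1}\big(a(1-e^{-\lambda\rho})-C_Le^{-\lambda\rho}\big).$$

For large $\lambda$ the right-hand side is a positive constant independent of $s$. This contradicts (3.5), so Theorem 3.1(ii) applies. $\square$

Next we consider the quadratic problem, which up to normalization is the case $q=2$ of [10]:

$$u(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}\big(\tfrac12|\dot y|^2+L(y)\big)dt:\ y\in H^1_{\rm loc}([0,\infty);\overline\Omega),\ y(0)=x\Big\}.$$

**Theorem 5.4.** *Theorems 3.1 and 4.1 hold for $u$, with any $\kappa>0$ such that $\kappa^2\ge C_S$. Here a minimizer from $\Omega$ is said to land if it reaches $\Gamma$ in finite time, and the supremum in (2.5) is taken over minimizers.*

*Proof.* Sections 3 and 4 use only the Lipschitz continuity of $v$ and $W$, the relation $m=\sqrt{2W}$, and the four statements of Lemma 2.1. The value of the constant in front of $(\Delta_hv)_-$ in (iv) plays no role. We check these properties for $u$, with $W=L-\lambda u$ and $m=\sqrt{2W}$.

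Staying at rest gives $W\ge0$. Dynamic programming shows that $u$ is Lipschitz and that (2.4) holds for $H^1$ arcs, with equality exactly for minimizers. Minimizers exist by the direct method. Applying (2.4) to all linear reparametrizations of an arc with rational slope gives (i).

It follows that the characteristics are exactly the minimizers, which gives (ii) and (iii). Finally, $\Delta_hW\le C_S|h|^2+\lambda(\Delta_hu)_-$. $\square$

Thus the condition of infinite hitting time, which is sufficient for linear semiconcavity in [10], is also necessary for this problem.

**Example 5.5.** *Every exponent in $(0,1/2]$ occurs.* Let $0<\alpha\le1$. Take a bounded $C^{1,\alpha}$ domain $\Omega\subset\{x_1>-1\}$ in the plane, such that $[-1,1]\times\{0\}\subset\overline\Omega$ and $\Omega$ coincides with $\{x_2>-|x_1|^{1+\alpha}\}$ near the origin. Let $L(x)=x_1$.

From $(t,0)$, with $0\le t\le1$, it is optimal to move with unit speed to $(-1,0)$ and stop. Hence $m(t,0)=(1-e^{-\lambda(1+t)})/\lambda$. For small $t>0$, the corresponding characteristic reaches $\Gamma$ within time $Ct$, while $\delta(t,0)\sim t^{1+\alpha}$. By (3.7) and Theorem 4.1(i), $\omega_v(r)$ is comparable to $r^{\alpha/(1+\alpha)}$ as $r\to0$, for every $\lambda>0$.

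**Example 5.6.** *Assumption (H2) cannot be replaced by $L\in C^{1,\beta}$ for any $\beta<1$.* Let $\Omega=(0,1)^2$ and $\frac12<\theta<1$. Put $f(x)=x_1^2(1+x_2^{1+\theta})$ and

$$L=\lambda f+|\nabla f|=\lambda f+x_1\sqrt{4(1+x_2^{1+\theta})^2+(1+\theta)^2x_1^2x_2^{2\theta}} .$$

Then $L\in C^{1,2\theta-1}(\overline\Omega)$. Along any admissible arc, $-(f\circ y)'\le L(y)-\lambda f(y)$, so $f\le v$.

Equality is attained by following $-\nabla f/|\nabla f|$ until $x_1=0$ and then stopping. This arc can be kept in $\overline\Omega$, since the field is tangent to $\{x_2=0\}$ and points inward on $\{x_1=1\}$ and $\{x_2=1\}$. Hence $v=f$, and $\omega_v(r)$ is comparable to $r^\theta$.
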